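# The Optimal Consistency Gap of Continuous Adversarial Margin Losses Is $(\sqrt5-1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust classifiers are trained by minimizing a surrogate for the adversarial $0/1$ loss. Awasthi, Frank, Mao, Mohri and Zhong proved that no continuous margin-based surrogate is consistent over unit-norm linear classifiers. How close to consistency can such a loss come? We answer this question exactly. Call the worst-case excess adversarial risk of a surrogate's minimizers its *consistency gap*. In every dimension $d\ge2$ and for every perturbation radius in $(0,1)$, the infimum of the gap over continuous margin-based losses is $(\sqrt5-1)/2$. The lower bound persists for smooth densities. The infimum is approached by explicit decreasing losses with a logarithmic cusp, whereas every Hölder continuous loss has gap $1$. We then allow arbitrary continuous surrogates, with auxiliary parameters and any decoding rule. For linear models, generalized linear models and norm-bounded ReLU networks, the optimal gap becomes exactly $1/2$. For homogeneous classes, we characterize all achievable distribution-free guarantees.

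**Keywords:** Adversarial Robustness, Surrogate Losses, Consistency, Lower Bounds.

## 1. Introduction

A small change to an input can reverse the prediction of an accurate classifier (Szegedy et al., 2014). The *adversarial $0/1$ loss* accounts for this by counting an example as correct only if a whole ball around it receives the right label. This loss is discontinuous, so training methods replace it with a continuous surrogate (Madry et al., 2018). What does the replacement cost?

Ideally it costs nothing: the surrogate is *$\mathscr H$-consistent*, meaning that minimizing it over the hypothesis set $\mathscr H$ also minimizes the adversarial risk over $\mathscr H$. Awasthi et al. (2021a) showed that no continuous margin-based loss has this property for unit-norm linear classifiers, including the calibrated losses of Bao et al. (2020). Later work characterized consistency over all measurable functions (Frank and Niles-Weed, 2023) and gave bounds for restricted classes with distribution-dependent correction terms (Awasthi et al., 2022). These results do not say whether a well-chosen continuous loss can be nearly consistent over a norm-bounded class. We settle this by computing the optimal *consistency gap*, the worst-case excess adversarial risk left after minimizing the surrogate.

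In Section 3, we consider the setting of Awasthi et al. (2021a), whose theorem says that the gap is positive. We show that it is at least
$$\mu:=\frac{\sqrt5-1}{2}=0.618\ldots,$$
and that it equals $1$ for Hölder losses. We then construct continuous losses whose gaps tend to $\mu$.

In Section 4, we remove the restrictions to margin-based losses and linear classifiers. A continuous surrogate can guarantee that its error is below a chosen threshold whenever the optimal error is. We prove that, for homogeneous classes, it can guarantee nothing more.

| Surrogates | Hypothesis sets | Optimal gap |
|---|---|---|
| Hölder, margin-based or supremum-based | linear | $1$ |
| Usual supremum-based losses | norm-bounded ReLU networks without biases | $1$ |
| Continuous, margin-based or supremum-based | linear | $\mu$ (infimum) |
| All continuous surrogates | linear, generalized linear, norm-bounded ReLU networks | $1/2$ (attained) |

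Section 2 fixes the notation. Earlier work is discussed further in Appendix A, and the longer proofs are in Appendix B.

## 2. Preliminaries

Fix $d\ge2$ and $\gamma\in(0,1)$. Norms are Euclidean, $\mathscr X$ is the closed unit ball of $\mathbb R^d$, $\mathbb S$ is the unit sphere, and $\mathscr Y=\{-1,+1\}$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Hypotheses are continuous functions $f:\mathbb R^d\to\mathbb R$.

**Robust classification.** The robust margin and the adversarial $0/1$ loss are
$$m_f(x,y)=\min_{\|x'-x\|\le\gamma}yf(x'),\qquad \ell_\gamma(f,x,y)=\mathbb 1_{m_f(x,y)\le0}.$$
We call $f$ *correct* on $(x,y)$ if $m_f(x,y)>0$, and *wrong* otherwise. Given a distribution $\mathscr P$ on $\mathscr X\times\mathscr Y$, let $\mathcal R_\gamma(f)=\mathbb E[\ell_\gamma(f,x,y)]$ and $\mathcal R^*_\gamma=\inf_{f\in\mathscr H}\mathcal R_\gamma(f)$.

A function $\phi:\mathbb R\to\mathbb R_+$ defines the *margin-based* loss $\phi(yf(x))$ and the *supremum-based* loss $\tilde\phi(f,x,y)=\sup_{\|x'-x\|\le\gamma}\phi(yf(x'))$. We use the hypothesis sets of Awasthi et al. (2021a), with finite positive bounds $G,\Lambda,W$:

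- linear models $\mathscr H_{\rm lin}=\{x\mapsto w\cdot x: w\in\mathbb S\}$;
- generalized linear models $\mathscr H_g=\{x\mapsto g(w\cdot x)+b: w\in\mathbb S,\ |b|\le G\}$, where we assume that $g$ is continuous and non-decreasing, $|g(0)|<G$, and $g(t)>g(0)$ for $t>0$;
- ReLU networks $\mathscr H_{\rm NN}=\{x\mapsto\sum_{j=1}^nu_j(w_j\cdot x)_+:\|u\|_1\le\Lambda,\ \|w_j\|\le W\}$, with $n\ge2$.

A *surrogate* for $\mathscr H$ consists of a parameter set $U$, a decoding rule $u\mapsto f_u\in\mathscr H$, and a bounded loss $L(u,x,y)$ that is measurable in $x$. Its risk is $\mathcal R_L(u)=\mathbb E[L(u,x,y)]$. A sequence $(u_k)$ is *minimizing* if $\mathcal R_L(u_k)\to\inf_U\mathcal R_L$. Margin-based and supremum-based losses correspond to $U=\mathscr H$.

**Definition 1 (Consistency gap).** The consistency gap of a surrogate is
$$\Delta(L)=\sup_{\mathscr P}\ \sup_{(u_k)\text{ minimizing}}\ \limsup_{k\to\infty}\big[\mathcal R_\gamma(f_{u_k})-\mathcal R_\gamma^*\big]\in[0,1].$$

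Thus $\mathscr H$-consistency with respect to $\ell_\gamma$ means $\Delta(L)=0$.

## 3. Margin-Based Surrogates

In this section $\mathscr H=\mathscr H_{\rm lin}$ and $\phi$ is continuous. Both risks depend only on the law of $z=yx\in\mathscr X$:
$$\mathcal R_\phi(w)=\mathbb E[\phi(w\cdot z)],\qquad\mathcal R_\gamma(w)=\mathscr P(w\cdot z\le\gamma).$$
Every law of $z$ occurs, for instance by taking $y$ uniform and independent of $z$, and $x=yz$.

On the compact set $\mathbb S$, the risk $\mathcal R_\phi$ is continuous, and $\mathcal R_\gamma$ is upper semicontinuous by Fatou's lemma. Minimizing sequences can therefore be replaced by exact minimizers:
$$\Delta(\phi)=\sup_{\mathscr P}\ \sup_{w\in\arg\min\mathcal R_\phi}\big[\mathcal R_\gamma(w)-\mathcal R_\gamma^*\big].$$
To show that our lower bounds do not depend on atoms or on tie-breaking, we also use the smaller quantity
$$\Delta_{\rm sm}(\phi)=\sup_{\mathscr P\text{ smooth}}\ \inf_{w\in\arg\min\mathcal R_\phi}\big[\mathcal R_\gamma(w)-\mathcal R_\gamma^*\big],$$
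where *smooth* means that $z$ has a $C^\infty$ density on $\mathbb R^d$.

### 3.1 Negative results

In this notation, the known result reads as follows. We do not use it in our proofs.

**Theorem 2 (Awasthi et al., 2021a).** *Every continuous margin-based loss has $\Delta(\phi)>0$.*

If $\phi$ is even on $[-1,1]$, then $\Delta(\phi)=1$. Indeed, a point mass at a unit vector has $\mathcal R_\gamma^*=0$, its minimizers come in pairs $\pm w$, and one member of each pair is wrong. The next theorem covers all other losses.

**Theorem 3.** *If $\phi$ is continuous and not even on $[-1,1]$, then $\Delta_{\rm sm}(\phi)\ge\mu$. Consequently, every continuous margin-based loss has $\Delta(\phi)\ge\mu$.*

The proof is in Appendix B.2. It plays two distributions against each other. The first puts weight $\nu$ on an example that can only just be classified robustly, and the remaining weight on one other example. For the gap to be below $\nu$, abandoning the first example must cost at least $(1-\nu)/\nu$ times the reward for improving the margin on the second. The second distribution uses this high cost to trap the minimizer at a classifier with excess risk nearly $1/(1+\nu)$. Hence $\nu\ge1/(1+\nu)$, that is, $\nu\ge\mu$.

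Two-point distributions of the first kind also force any loss with a nontrivial guarantee to be very irregular at $\gamma$.

**Theorem 4.** *Let $\phi$ be continuous and not even on $[-1,1]$. If $\Delta_{\rm sm}(\phi)<1$, then there are $c,q>0$ such that*
$$\phi(\gamma-u)-\phi(\gamma)\ge c\,\big(\log(1/u)\big)^{-q}\quad\text{for all small }u>0.$$
*In particular, every loss that is Hölder continuous at $\gamma$ has $\Delta(\phi)=1$.*

The proof is in Appendix B.1. The theorem applies to the hinge, logistic, exponential, sigmoid and ramp losses. For each of them and each $\epsilon>0$, there is a smooth distribution with $\mathcal R^*_\gamma<\epsilon$ under which every surrogate minimizer has adversarial error above $1-\epsilon$.

### 3.2 Positive results

Theorem 4 suggests using a logarithmic cusp. For $p\in(0,1]$, define
$$\omega(u)=\Big(\log\frac{16}{\gamma u}\Big)^{-p}\quad(0<u\le2),$$
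with $\omega(0)=0$ and $\omega(u)=\omega(2)$ for $u>2$. Set
$$\phi^{(p)}(t)=\omega\big((\gamma-t)_+\big)+\frac1\mu\Big[1-\omega\big((t-\gamma)_+\big)\Big].$$
This loss is continuous, nonnegative and non-increasing, and it does not depend on $d$.

**Theorem 5.** *For every $p\in(0,1]$, we have $\Delta(\phi^{(p)})\le\mu+1-2^{-p}$.*

The proof, in Appendix B.3, compares a minimizer with a competitor and with their normalized midpoint. If the two classifiers are at distance $r$, the midpoint gains a margin of order $r^2$ on examples that are borderline for both. Since $\omega(\gamma r^2/16)=2^{-p}\omega(r)$, the loss values this second-order gain almost as much as a first-order one.

Together, the two bounds give our main result.

**Corollary 6.** *For $\mathscr H_{\rm lin}$, every $d\ge2$ and every $\gamma\in(0,1)$,*
$$\inf_{\phi\ \mathrm{continuous}}\Delta(\phi)=\inf_{\phi\ \mathrm{continuous}}\Delta(\tilde\phi)=\frac{\sqrt5-1}{2}.$$
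*Both infima are unchanged if $\phi$ is required to be non-increasing.*

*Proof.* Theorems 3 and 5 give the first infimum. On $\mathscr H_{\rm lin}$, the loss $\tilde\phi$ is the continuous margin-based loss $t\mapsto\max_{|s|\le\gamma}\phi(t+s)$, so $\Delta(\tilde\phi)\ge\mu$. The choice $\phi(t)=\phi^{(p)}(t+\gamma)$ gives $\tilde\phi=\phi^{(p)}$. ∎

## 4. General Continuous Surrogates

We next ask what can be gained by changing the form of the loss, the parametrization or the hypothesis set.

**Definition 7.** A surrogate is *continuous* if $\sup_{u\in U}|L(u,x_k,y)-L(u,x,y)|\to0$ whenever $x_k\to x$. A non-decreasing function $\Gamma:[0,1]\to[0,1]$ is a *guarantee* for a surrogate if
$$\limsup_k\mathcal R_\gamma(f_{u_k})\le\Gamma(\mathcal R_\gamma^*)$$
for every distribution and every minimizing sequence.

Any jointly continuous loss on a compact parameter space is a continuous surrogate. This includes $\phi$ and $\tilde\phi$, for continuous $\phi$, on the three classes of Section 2. The definition places no condition on the dimension of $U$ or on the decoding rule.

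Call $\mathscr H$ *rich* if, whenever a member of $\mathscr H_{\rm lin}$ is correct on two examples, so is a member of $\mathscr H$. We consider two types of rich classes:

- **(A)** every $f\in\mathscr H$ satisfies $f(tx)=tf(x)$ for all $t\ge0$;
- **(B)** some $f\in\mathscr H$ is correct on $(\gamma e_1,+1)$.

The classes $\mathscr H_{\rm lin}$ and $\mathscr H_{\rm NN}$ are rich and of type (A), since $w\cdot x=(w\cdot x)_+-(-w\cdot x)_+$. The same holds for deeper ReLU networks of width at least two without biases. The class $\mathscr H_g$ is rich, by taking $b$ slightly below $-g(0)$. It is of type (B), by taking $w=e_1$ and $b$ slightly above $-g(0)$.

### 4.1 Negative results

**Theorem 8.** *Let $\mathscr H$ be rich, let $\Gamma$ be a guarantee for a continuous surrogate $L$, and put $\theta=\Gamma(0)$. If $\mathscr H$ is of type (A), or if it is of type (B) and $\theta<1/2$, then $\Gamma(\theta)=1$. For both types, $\Delta(L)\ge1/2$.*

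The proof is in Appendix B.4. It constructs realizable two-point distributions whose good classifiers are all wrong on both points of the limiting distribution. The case $\theta=0$ shows that no continuous surrogate is $\mathscr H$-consistent even on the distributions with $\mathcal R_\gamma^*=0$.

For the losses commonly used in adversarial training, realizability gives no guarantee at all.

**Theorem 9.** *Let $\mathscr H$ satisfy (A), have a common Lipschitz constant, and contain $x\mapsto c\,w\cdot x$ for some fixed $c>0$ and all $w\in\mathbb S$. Let $\phi$ be non-increasing and locally Lipschitz, with a negative right derivative at $0$. For every $\epsilon\in(0,1)$, there is a two-point distribution with $\mathcal R_\gamma^*=0$ under which every minimizing sequence for $\tilde\phi$ eventually has adversarial error at least $1-\epsilon$.*

The proof is in Appendix B.5. The theorem covers $\mathscr H_{\rm NN}$ with the hinge, logistic or sigmoid loss. It also covers the $\rho$-margin loss $\phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$, whose supremum-based version is calibrated for this class (Awasthi et al., 2021b).

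### 4.2 Positive results

One auxiliary scalar suffices to match Theorem 8. Following the idea of the $\nu$-SVM (Schölkopf et al., 2000), we optimize the margin parameter and reward it linearly. For $\theta\in(0,1]$, let $U=\mathscr H\times[0,1]$, decode $(f,\rho)$ as $f$, and set
$$L_\theta\big((f,\rho),x,y\big)=1+\min\big\{\rho,\ (\rho-m_f(x,y))_+\big\}-\theta\rho .$$

**Theorem 10.** *Let $\mathscr H$ be equicontinuous. Then $L_\theta$ is a continuous surrogate. If $\mathcal R^*_\gamma<\theta$, then every minimizing sequence eventually has adversarial error below $\theta$.*

*Proof.* The loss is bounded and $1$-Lipschitz in $m_f$. The class $\mathscr H$ is uniformly equicontinuous on the ball of radius $1+\gamma$, so the functions $m_f(\cdot,y)$ are equicontinuous. Hence $L_\theta$ is continuous.

The risk equals $1$ when $\rho=0$, and equals $1+\rho\,(\mathcal R_{\tilde\phi_\rho}(f)-\theta)$ when $\rho>0$. Choose $f$ with $\mathcal R_\gamma(f)<\theta$. By dominated convergence, $\mathcal R_{\tilde\phi_\rho}(f)\to\mathcal R_\gamma(f)$ as $\rho\downarrow0$, so the infimum of the risk is below $1$. Any pair $(f,\rho)$ with risk below $1$ has $\rho>0$ and $\mathcal R_\gamma(f)\le\mathcal R_{\tilde\phi_\rho}(f)<\theta$. ∎

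**Corollary 11.** *Let $\mathscr H$ be rich and equicontinuous.*

1. *If $\mathscr H$ is of type (A) or (B), the least consistency gap of a continuous surrogate is $1/2$. This applies to $\mathscr H_{\rm lin}$, $\mathscr H_g$ and $\mathscr H_{\rm NN}$.*
2. *If $\mathscr H$ is of type (A), a non-decreasing $\Gamma:[0,1]\to[0,1]$ is a guarantee for some continuous surrogate if and only if $\Gamma(\Gamma(0))=1$.*

*Proof.* Theorem 8 gives the lower bound in the first claim and necessity in the second. Theorem 10 gives $\Delta(L_{1/2})\le1/2$, since the excess risk is at most $1/2$ whenever $\mathcal R_\gamma^*\ge1/2$. Finally, suppose $\Gamma(\Gamma(0))=1$. Then $\theta=\Gamma(0)$ is positive, $\Gamma\ge\theta$ on $[0,\theta)$, and $\Gamma=1$ on $[\theta,1]$. So $\Gamma$ is a guarantee for $L_\theta$. ∎

## 5. Conclusion

We determined how far continuous adversarial surrogates must be from consistency. For linear classifiers, the optimal gap is $1$ among Hölder margin-based losses, $(\sqrt5-1)/2$ among continuous margin-based losses, and $1/2$ among all continuous surrogates. The last value also holds for generalized linear models and norm-bounded networks.

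Our upper bounds concern global minimization and make no claim of computational efficiency. We leave open whether the infimum in Corollary 6 is attained. We also leave open the optimal gap of continuous losses on $\mathscr H_{\rm lin}$ that have no auxiliary parameter but need not be margin-based. By our results, it lies in $[1/2,\mu]$.

## Appendix A. Related Work

The classical theory of consistency reduces the comparison of two risks to a pointwise problem (Bartlett et al., 2006; Steinwart, 2007). Long and Servedio (2013) emphasized that restricting the hypothesis set changes the question. The idea of ranking losses by the worst-case error of their minimizers appears in Ben-David et al. (2012), who applied it to convex losses in standard linear classification.

Bao et al. (2020) and Awasthi et al. (2021a,b) studied adversarial calibration. The closest result to ours is Theorem 2, together with its extension to supremum-based losses with non-increasing $\phi$. Its proof shows that a first-order condition fails for a family of distributions on the circle. This yields no uniform lower bound on the excess risk. Corollary 6 gives the optimal bound, and Theorem 8 extends the impossibility to other losses and to the nonlinear classes of that paper.

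The positive consistency results of Awasthi et al. (2021a) assume both realizability and that $\mathscr H$ attains the unrestricted optimal surrogate risk. Theorems 8 and 9 show that realizability alone is insufficient for norm-bounded classes.

Awasthi et al. (2022) ruled out nontrivial $\mathscr H$-consistency bounds for supremum-based convex and sigmoid losses, also with an obstruction at level $1/2$. Theorem 8 establishes this level for every continuous surrogate, and Theorem 10 shows that it is optimal. Their bounds for the $\rho$-margin loss contain minimizability gaps, so they are compatible with Theorem 9.

Over all measurable functions, Meunier et al. (2022) showed that convex losses are inconsistent. Frank and Niles-Weed (2023) proved that a continuous non-increasing loss vanishing at infinity is adversarially consistent exactly when $\inf_t\frac12(\phi(t)+\phi(-t))<\phi(0)$. Frank (2025) gave risk bounds in that setting. There, hypotheses can be arbitrarily steep, so the losses are not continuous surrogates in the sense of Definition 7.

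When the data lie on the unit circle, minimizing $\mathcal R_\gamma$ amounts to finding a most probable arc of a given length. The analogous problem on the line is that of the modal interval. Dearborn and Frongillo (2018) and Brehmer and Gneiting (2020) studied which losses elicit it exactly, whereas our concern is the best achievable approximation.

## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 4

We first show that finitely supported examples can be smoothed.

**Lemma 12.** *Let $\phi$ be continuous, let $\mathscr P$ be a finitely supported law of $z$, and let $w^*\in\mathbb S$. Call an atom $z$ void if $\|z\|\le\gamma$ and $w^*\cdot z<\gamma$. Suppose that $\mathscr P(w^*\cdot z\ge\gamma)\ge\alpha$, and that every minimizer $w$ of $\mathcal R_\phi$ satisfies*
$$\mathscr P(w\cdot z\ge\gamma\text{ and }z\text{ is not void})\le\beta.$$
*Then $\Delta_{\rm sm}(\phi)\ge\alpha-\beta$.*

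*Proof.* Let $\xi$ be independent of $z$, with a $C^\infty$ density supported in $\mathscr X$. Put
$$z^\tau=(1-\tau)z+\tau\,\tfrac{1+\gamma}2\,\mathbb 1_{w^*\cdot z\ge\gamma}\,w^*+\tau^2\xi .$$
For small $\tau>0$, the law of $z^\tau$ is smooth and supported in $\mathscr X$. Moreover, $w^*\cdot z\ge\gamma$ implies $w^*\cdot z^\tau>\gamma$, and $\|z^\tau\|<\gamma$ when $z$ is void. In particular, this law has $\mathcal R^*_\gamma\le1-\alpha$.

It remains to show that, for small $\tau$, all its minimizers have adversarial error at least $1-\beta$. Otherwise there are $\tau_k\to0$ and corresponding minimizers $w_k\to w$ with smaller error. Since $\|z^\tau-z\|\le3\tau$, the surrogate risks converge uniformly on $\mathbb S$. So $w$ is a minimizer for $\mathscr P$. There are finitely many atoms, so for large $k$, $w_k$ is wrong on $z^{\tau_k}$ whenever $w\cdot z<\gamma$ or $z$ is void. Its error is then at least $1-\beta$, a contradiction. ∎

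For the rest of B.1 and throughout B.2, assume that $\phi$ is continuous and not even on $[-1,1]$, and that
$$\Delta_{\rm sm}(\phi)<\nu<1 .$$
Subtract a constant so that $\phi(\gamma)=0$. Define
$$K=\frac{\nu}{1-\nu},\qquad K'=\frac{1+\nu}{1-\nu},$$
$$\psi(u)=\phi(\gamma-u)\quad(0\le u\le2\gamma),\qquad a(s)=\psi(\gamma s^2/2)\quad(0\le s\le2).$$
For $e,v\in\mathbb S$, the loss of $v$ on the example $\gamma e$ is $\phi(\gamma\,v\cdot e)=a(\|v-e\|)$.

**Lemma 13.** *For all $e,v\in\mathbb S$ and $z\in\mathscr X$,*
$$|\phi(e\cdot z)-\phi(v\cdot z)|\le K'a(\|v-e\|).\tag{1}$$
*If $e\cdot z=\gamma$, then also*
$$\phi(v\cdot z)\ge-Ka(\|v-e\|).\tag{2}$$

*Proof.* Consider $\mathscr P=\pi\delta_{\gamma e}+(1-\pi)\delta_z$, with $\pi\in(0,1)$ and $w^*=e$. Suppose that $e$ is not a minimizer. Then every minimizer $w$ has $w\cdot\gamma e<\gamma$, so Lemma 12 applies with $\beta=1-\pi$. We can take $\alpha=\pi$ in general, and $\alpha=1$ if $e\cdot z=\gamma$.

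Choose $\pi=(1+\nu)/2$ in the first case and $\pi=\nu$ in the second. Either way, we get $\Delta_{\rm sm}(\phi)\ge\nu$, a contradiction. So $e$ is a minimizer, and comparing it with $v$ gives
$$\phi(e\cdot z)-\phi(v\cdot z)\le\frac{\pi}{1-\pi}\,a(\|v-e\|).$$
This proves (2). It also proves (1), after exchanging $e$ and $v$. ∎

**Lemma 14.** *The function $a$ is positive on $(0,2]$, so $\psi$ is positive on $(0,2\gamma]$. With $c_0=\frac12\sqrt{1-\gamma^2}$, there is $s_0\in(0,\gamma]$ such that*
$$\psi(u)\le K'a(s)\qquad\text{whenever }0<s\le s_0\text{ and }0\le u\le c_0s.\tag{3}$$

*Proof.* By (1), $a\ge0$. If $a(2)=0$, then (1) with $v=-e$ shows that $\phi$ is even on $[-1,1]$, which is excluded.

Suppose $a(s)=0$ for some $0<s<2$, and take $e,v\in\mathbb S$ at distance $s$. They are linearly independent, so there is a vector $n$ with $n\cdot v=0$ and $n\cdot e=1$. For $|t|<1$ and small $\lambda$, applying (1) to $z=te+\lambda n$ gives $\phi(t+\lambda)=\phi(t\,v\cdot e)$. Thus $\phi$ is locally constant on $(-1,1)$, hence constant on $[-1,1]$. This is also excluded.

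For (3), take
$$e=e_1,\qquad v=(1-s^2/2)\,e_1+s\sqrt{1-s^2/4}\;e_2,\qquad z=\gamma e_1-\lambda e_2,\quad|\lambda|\le2c_0.$$
Then $z\in\mathscr X$, $\|v-e\|=s$, $e\cdot z=\gamma$, and
$$\gamma-v\cdot z=\gamma s^2/2+\lambda s\sqrt{1-s^2/4}.$$
For small $s$, these values cover $[0,c_0s]$ as $\lambda$ varies. Now apply (1). ∎

*Proof of Theorem 4.* Apply (3) with $s=\sqrt{2u/\gamma}$, so that $a(s)=\psi(u)$. For small $u$ we have $u^{2/3}\le c_0s$. Hence there is $u_0\in(0,1)$ such that
$$\psi(u^{2/3})\le K'\psi(u)\qquad(0<u\le u_0).$$
Given $u\le u_0$, let $n$ be the least integer with $u^{(2/3)^n}>u_0$. Then
$$\psi(u)\ge (K')^{-n}\min_{[u_0,\,u_0^{2/3}]}\psi,\qquad (3/2)^{n-1}\le\frac{\log(1/u)}{\log(1/u_0)}.$$
The minimum is positive by Lemma 14. This proves the stated bound with $q=\log K'/\log(3/2)$.

A loss that is Hölder continuous at $\gamma$ violates this bound. So it is either even on $[-1,1]$ or has $\Delta_{\rm sm}(\phi)=1$. In both cases $\Delta(\phi)=1$. ∎

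### B.2 Proof of Theorem 3

There is nothing to prove if $\Delta_{\rm sm}(\phi)=1$, so we keep the assumptions of B.1. By Theorem 4, for every $\eta>0$, both $a(s)/s^\eta$ and $\psi(s)/s^\eta$ tend to infinity as $s\downarrow0$. The next lemma selects scales at which these functions behave well, although they need not be monotone.

**Lemma 15.** *Let $F$ be continuous on $[0,D]$ and positive on $(0,D]$, with $F(0)=0$. Let $\eta>0$, and suppose that $F(s)/s^\eta\to\infty$ as $s\downarrow0$. Then there are arbitrarily small $r>0$ such that*
$$F(s)\ge F(r)\min\{1,s/r\}^\eta\qquad\text{for all }s\in[0,D].$$

*Proof.* For $\delta\in(0,D)$, the function $F(s)/\min\{s,\delta\}^\eta$ attains its minimum over $(0,D]$ at some $r$. The inequality follows because $\min\{s,\delta\}/\min\{r,\delta\}\ge\min\{1,s/r\}$. Comparison with $s=\delta$ gives $F(r)\le F(\delta)$, so $r\to0$ as $\delta\to0$. ∎

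**Step 1: choice of scales.** Fix $\kappa\in(0,1)$. By Lemma 15, choose $r\le s_0$ with $\gamma+r\le\sqrt{1-r^2/4}$ and
$$a(s)\ge a(r)\min\{1,s/r\}^{\kappa/2}\qquad(0\le s\le2).\tag{4}$$
Fix $w',w^*\in\mathbb S$ at distance $r$. Let $z(u)$ be the vector in their span with
$$w^*\cdot z(u)=\gamma,\qquad w'\cdot z(u)=\gamma-u.$$
It depends continuously on $u$, and $\|z(0)\|=\gamma/\sqrt{1-r^2/4}<1$.

Call $u\in(0,\gamma]$ *admissible* if $z(u)\in\mathscr X$, $\psi(u)<K\kappa\,a(r)$, and
$$\psi(t)\ge\psi(u)\min\{1,t/u\}\qquad(0\le t\le2\gamma).\tag{5}$$
Lemma 15 with $\eta=1$ gives arbitrarily small admissible values. For admissible $u$, define
$$b_u(s)=\frac{\psi(u)\min\{1,s/u\}}{a(s)}\qquad(0<s\le r).$$
These functions have three properties.

- They are bounded by $C:=K'/c_0$. Indeed, (5) and (3) give $c_0\,\psi(u)\min\{1,s/u\}\le\psi(c_0s)\le K'a(s)$.
- For fixed $u$, $b_u(s)\to0$ as $s\downarrow0$, because $a(s)/s\to\infty$.
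- For fixed $s_1>0$, $b_u\to0$ uniformly on $[s_1,r]$ as $u\downarrow0$, because $\psi(u)\to0$.

Fix an integer $N\ge(C+1)/(K\kappa)$. We use the standard gliding-hump selection. By the last two properties, we can successively choose admissible $u_1,\dots,u_N$ such that the sets $\{s:b_{u_k}(s)>1/N\}$ are pairwise disjoint. Then
$$\frac1N\sum_{k=1}^Nb_{u_k}(s)\le\frac{C+1}N\le K\kappa\qquad(0<s\le r).\tag{6}$$

**Step 2: the distribution.** Put weight $1$ on $\gamma w^*$, weight $1+3\kappa$ on $\gamma w'$, and weight $1/(KN)$ on each $z(u_k)$. Normalize by $T=2+3\kappa+1/K$.

For $v\in\mathbb S$, write $s=\|v-w'\|$ and $t=\|v-w^*\|$. Then
$$J(v):=T\,\mathcal R_\phi(v)=a(t)+(1+3\kappa)\,a(s)+\frac{Q(v)}K,\qquad Q(v)=\frac1N\sum_{k=1}^N\phi\big(v\cdot z(u_k)\big).$$
By admissibility,
$$J(w')=a(r)+Q(w')/K<(1+\kappa)\,a(r).$$
We claim that $w'$ is the unique minimizer of $J$.

**Step 3: the case $s>r/2$.** Inequality (2) with $e=w^*$ gives $Q(v)\ge-Ka(t)$. By (4),
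$$J(v)\ge(1+3\kappa)\,2^{-\kappa/2}a(r)\ge(1+3\kappa)(1-\kappa/2)\,a(r)\ge(1+\kappa)\,a(r)>J(w').$$

**Step 4: the case $0<s\le r/2$.** We have $t\ge r-s$, and $(1-\lambda)^{\kappa/2}\ge1-\kappa\lambda$ for $\lambda\in[0,1/2]$. Also, (4) gives $a(s)\ge a(r)s/r$. Applying (4) at $t$, we get
$$a(t)\ge a(r)(1-\kappa s/r)\ge a(r)-\kappa\,a(s).\tag{7}$$

Next, fix $u=u_k$ and put $\sigma=v\cdot z(u)$, so that $|\sigma-(\gamma-u)|\le s$. We show that
$$\psi(u)-\phi(\sigma)\le\big(K+b_u(s)\big)\,a(s).\tag{8}$$

If $\sigma\le\gamma$, then $(u-s)_+\le\gamma-\sigma\le2\gamma$. By (5), $\phi(\sigma)\ge\psi(u)(1-s/u)_+$, which implies (8).

If $\sigma>\gamma$, then $s>u$, so $b_u(s)a(s)=\psi(u)$. Consider
$$\bar z=\frac{\sigma\,(w'+v)}{1+w'\cdot v}.$$
It satisfies $w'\cdot\bar z=v\cdot\bar z=\sigma$. By the choice of $r$, $\|\bar z\|=\sigma/\sqrt{1-s^2/4}\le1$. Since $w'\cdot z(u)<\gamma<w'\cdot\bar z$, some convex combination $\hat z\in\mathscr X$ of $z(u)$ and $\bar z$ has $w'\cdot\hat z=\gamma$ and $v\cdot\hat z=\sigma$. Inequality (2) with $e=w'$ gives $\phi(\sigma)\ge-Ka(s)$, and (8) follows.

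Averaging (8) over $k$ and using (6) yields $Q(w')-Q(v)\le K(1+\kappa)\,a(s)$. Together with (7),
$$J(v)-J(w')\ge\big[-\kappa+(1+3\kappa)-(1+\kappa)\big]\,a(s)=\kappa\,a(s)>0.$$
This proves the claim.

**Step 5: conclusion.** The atom $\gamma w'$ is void. Every other atom satisfies $w^*\cdot z=\gamma$ and $w'\cdot z<\gamma$. Lemma 12 therefore applies with $\alpha=(1+1/K)/T$ and $\beta=0$. Letting $\kappa\downarrow0$ gives
$$\Delta_{\rm sm}(\phi)\ge\frac{K+1}{2K+1}=\frac1{1+\nu}.$$
This holds for every $\nu\in(\Delta_{\rm sm}(\phi),1)$. Hence $\Delta_{\rm sm}(\phi)\,(1+\Delta_{\rm sm}(\phi))\ge1$, that is, $\Delta_{\rm sm}(\phi)\ge\mu$. ∎

### B.3 Proof of Theorem 5

Put $\eta=1-2^{-p}$ and $M=16/\gamma$. On $(0,2)$, the sign of $\omega''(u)$ is that of $p+1-\log(M/u)$. This is negative because $\log(M/u)>\log8>2$. So $\omega$ is concave and non-decreasing, with $\omega(0)=0$. In particular,
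$$|\omega(u)-\omega(u')|\le\omega(|u-u'|).\tag{9}$$
For $0<u\le2$, the definition of $\omega$ also gives
$$\omega(u/2)\ge\omega(u^2/M)=(1-\eta)\,\omega(u).\tag{10}$$
Up to an additive constant, $\phi^{(p)}(\gamma+m)$ equals
$$\Phi(m)=\omega(m_-)-\omega(m_+)/\mu.$$
We will use the identities $\mu^2=1-\mu$ and $\mu^2+\mu^3=\mu$.

Fix a distribution, a minimizer $w'$, and any $w^*\in\mathbb S\setminus\{\pm w'\}$. Let
$$r=\|w'-w^*\|,\qquad\Omega=\omega(r)>0,\qquad\bar w=\frac{w'+w^*}{\|w'+w^*\|}.$$
For $z\in\mathscr X$, let $m'$, $m^*$ and $\bar m$ be the values of $w\cdot z-\gamma$ at $w'$, $w^*$ and $\bar w$. Any two of them differ by at most $r$, and
$$\gamma+\bar m=\frac{\gamma+(m'+m^*)/2}{\sqrt{1-r^2/4}}.\tag{11}$$
Define
$$D_1=\Phi(m')-\Phi(m^*),\qquad D_2=\Phi(m')-\Phi(\bar m),\qquad D=\mu^2D_1+\mu^3D_2.$$
We claim that, for every $z\in\mathscr X$,
$$D\ge\Omega\,\big(\mathbb 1_{m'\le0}-\mathbb 1_{m^*\le0}-\mu-\eta\big).\tag{12}$$

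**Case 1: $m'\le0$ and $m^*\le0$.** Here $\Phi(m')=\omega(m'_-)$, while $\Phi(m)\le\omega(m_-)$ for all $m$. By (9), $D_1,D_2\ge-\Omega$. So $D\ge-\mu\Omega$.

**Case 2: $m'>0$ and $m^*\le0$.** By (9), $D_1,D_2\ge-(1+1/\mu)\Omega$. So $D\ge-(1+\mu)\Omega$.

**Case 3: $m'>0$ and $m^*>0$.** By (9), $D_1\ge-\Omega/\mu$. Put $u=\min\{m',r\}$, so that $m^*\ge m'-u$. By (11),
$$\bar m\ge(m'+m^*)/2\ge m'-u/2>0.$$
Since $m'\ge u$, concavity and (10) give
$$\omega(m')-\omega(\bar m)\le\omega(m')-\omega(m'-u/2)\le\omega(u)-\omega(u/2)\le\eta\Omega.$$
Thus $D_2\ge-\eta\Omega/\mu$, and $D\ge-(\mu+\mu^2\eta)\Omega$.

**Case 4: $m'<-r^2/M$ and $m^*>0$.** By (10), $\Phi(m')\ge(1-\eta)\Omega$. Also $\Phi(m^*)\le0$, and $\Phi(\bar m)\le\Omega$ because $\bar m>-r$. Hence
$$D\ge\mu^2(1-\eta)\Omega-\mu^3\eta\Omega=(1-\mu-\mu\eta)\,\Omega.$$

**Case 5: $-r^2/M\le m'\le0$ and $m^*>0$.** Here $D_1\ge0$. By (11) and $r<2$,
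$$\gamma+\bar m\ge\gamma\Big(1-\frac{r^2}{32}\Big)\Big(1+\frac{r^2}8\Big)\ge\gamma\Big(1+\frac{r^2}{16}\Big).$$
So $\bar m\ge r^2/M$, and (10) gives $D_2\ge(1-\eta)\Omega/\mu$. Hence $D\ge(1-\mu)(1-\eta)\Omega$.

This proves (12). Since $w'$ is a minimizer, $\mathbb E[D]\le0$. Taking expectations in (12) gives
$$\mathcal R_\gamma(w')-\mathcal R_\gamma(w^*)\le\mu+\eta.$$
The function $\mathcal R_\gamma$ is upper semicontinuous, so its infimum over the dense set $\mathbb S\setminus\{\pm w'\}$ equals $\mathcal R_\gamma^*$. The theorem follows. ∎

### B.4 Proof of Theorem 8

The case $\theta=1$ is immediate, so let $\theta<1$. For each type, we construct examples $A_\alpha\to A_0$ and $B_\alpha\to B_0$ as $\alpha\downarrow0$.

**Type (A).** Fix $h>0$ with $\gamma^2+h^2<1$. Put $n_\alpha=\cos\alpha\,e_1+\sin\alpha\,e_2$ and $n_\alpha^\perp=-\sin\alpha\,e_1+\cos\alpha\,e_2$. For small $\alpha\ge0$, define
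$$A_\alpha=\big((\gamma+\alpha^3)n_\alpha,\,+1\big),\qquad B_\alpha=\big(-(\gamma+\alpha^3)n_\alpha+hn_\alpha^\perp,\,-1\big).$$
For $\alpha>0$, the linear classifier $n_\alpha$ is correct on both. The input of $B_0$ has norm above $\gamma$, so richness provides a member of $\mathscr H$ that is correct on $B_0$. Every member is wrong on $A_0$, since the perturbation ball of $A_0$ contains the origin.

For small $\alpha>0$, we have $(\gamma+\alpha^3)\cos\alpha\le\gamma$. The ball of $A_\alpha$ therefore contains a positive multiple of $e_2$. If $f$ is correct on $A_\alpha$, homogeneity gives $f(he_2)>0$. Since $he_2$ lies in the ball of $B_0$, such an $f$ is wrong on both $A_0$ and $B_0$.

**Type (B).** Put $x_\alpha=(\gamma-\alpha)e_1+\sqrt{3\gamma\alpha}\,e_2$, and define $A_\alpha=(-x_\alpha,-1)$ and $B_\alpha=(x_\alpha,+1)$. By assumption, some member of $\mathscr H$ is correct on $B_0$. For small $\alpha>0$,
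$$\|x_\alpha\|^2=\gamma^2+\gamma\alpha+\alpha^2>\gamma^2,\qquad\|x_\alpha+x_0\|^2=4\gamma^2-\gamma\alpha+\alpha^2<4\gamma^2.$$
By the first inequality, a linear classifier is correct on $A_\alpha$ and $B_\alpha$. By the second, the ball of $A_\alpha$ meets that of $B_0$, and the ball of $B_\alpha$ meets that of $A_0$. So any $f$ that is correct on $A_\alpha$ and $B_\alpha$ is wrong on both $A_0$ and $B_0$.

**Passing to the limit.** Choose small $\alpha_k\downarrow0$ and weights $\pi_k\downarrow\theta$ with $\theta<\pi_k<1$. For type (B), also require $\pi_k<1/2$. Set
$$\mathscr P_k=\pi_k\delta_{A_{\alpha_k}}+(1-\pi_k)\delta_{B_{\alpha_k}},\qquad\mathscr P_0=\theta\delta_{A_0}+(1-\theta)\delta_{B_0}.$$
By richness, $\mathcal R_\gamma^*=0$ under $\mathscr P_k$. Since $\Gamma(0)<\pi_k$, the guarantee provides $u_k\in U$ whose surrogate risk under $\mathscr P_k$ is within $1/k$ of optimal and whose adversarial error is below $\pi_k$. Thus $f_{u_k}$ is correct on $A_{\alpha_k}$, and for type (B) it is also correct on $B_{\alpha_k}$. In both cases, its error under $\mathscr P_0$ is $1$.

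Since $L$ is bounded and continuous in the sense of Definition 7, its risk under $\mathscr P_k$ converges to its risk under $\mathscr P_0$, uniformly on $U$. So $(u_k)$ is a minimizing sequence for $\mathscr P_0$. As $\mathcal R_\gamma^*\le\theta$ under $\mathscr P_0$, we conclude that $\Gamma(\theta)=1$.

Finally, $\Gamma(r)=\min\{1,r+\Delta(L)\}$ is always a guarantee. If $\Delta(L)<1/2$, it has $\theta<1/2$ and $\Gamma(\theta)=2\Delta(L)<1$, a contradiction. ∎

### B.5 Proof of Theorem 9

Let $\Lambda_0$ be the common Lipschitz constant, and fix $h>0$ with $\gamma^2+h^2<1$. For small $\tau\ge0$, put weights $1-\epsilon$ and $\epsilon$ on
$$A^\tau=\big((\gamma+\tau)e_1,\,+1\big),\qquad B^\tau=\big(-(\gamma+\tau)e_1+he_2,\,-1\big).$$
For $\tau>0$, the function $x\mapsto c\,e_1\cdot x$ is correct on both, so $\mathcal R^*_\gamma=0$. The surrogate risk is
$$J_\tau(f)=(1-\epsilon)\,\phi\big(m_f(A^\tau)\big)+\epsilon\,\phi\big(m_f(B^\tau)\big).$$
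The margins are $\Lambda_0$-Lipschitz in the input and uniformly bounded, since $f(0)=0$. Hence $J_\tau\to J_0$ uniformly on $\mathscr H$.

First consider $f(x)=c\,(\cos\alpha\,e_1-\sin\alpha\,e_2)\cdot x$ as $\alpha\downarrow0$. Its margins are $m_f(A^0)=O(\alpha^2)$ and $m_f(B^0)=ch\alpha+O(\alpha^2)$. Thus
$$J_0(f)=\phi(0)+\epsilon\,ch\,\phi'(0+)\,\alpha+o(\alpha),$$
and so $\inf_{\mathscr H}J_0<\phi(0)$.

Now suppose that $f\in\mathscr H$ is correct on $A^\tau$, where $0<\tau<\gamma$. The ball of $A^\tau$ contains $2\tau e_1+\sqrt{\gamma\tau}\,e_2$. By homogeneity and the Lipschitz bound, $f(e_2)\ge-2\Lambda_0\sqrt{\tau/\gamma}$. Therefore
$$m_f(B^0)\le-f(he_2)\le2h\Lambda_0\sqrt{\tau/\gamma},\qquad m_f(A^0)\le f(0)=0.$$
It follows that $J_\tau(f)\ge\phi(0)-o(1)$ as $\tau\downarrow0$, uniformly over such $f$.

On the other hand, $\inf J_\tau\to\inf J_0<\phi(0)$. So for a fixed small $\tau>0$, the hypotheses that are correct on $A^\tau$ have risk bounded away from $\inf J_\tau$. Every minimizing sequence is eventually wrong on $A^\tau$, which has weight $1-\epsilon$. ∎
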